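# A Sharp Energy Threshold for Data-driven Fixed-Structure $H_2$ Control of High-Order FIR Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-structure $H_2$ design from noisy frequency-response data is studied for multivariable plants with a finite impulse response (FIR) of large length $d$. The output noise is white and Gaussian with known variance $\sigma^2$, and the experiment is fixed in advance. The proposed criterion correlates the closed-loop responses computed from two independent measurements. Once the input energy $E$ exceeds an explicit multiple of $d\log d$, its constrained minimizer is stabilizing with high probability and comes within $O(\sqrt{p/E})$ of the best $p$-parameter controller with a prescribed margin. The error is $O(p/E)$ under quadratic growth, and neither bound depends on $d$. For a fixed plant and a compact structure with quadratic growth, the threshold is exactly $\sigma^2\|KS\|_2^2\,d\log d$, evaluated at the optimal controller. Below it, no reliably stabilizing design approaches the optimum. Above it, a suitably shaped input gives an error $O(1/E)$. In contrast, designing for a model identified without knowledge of the objective loses order $d/E$ in the worst case. The results concern the data required, not the cost of the optimization.

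## 1 Introduction

Data-driven design computes a controller without first fitting a low-order model. In the approach of Karimi and Kammer (2017), a fixed-structure controller is optimized directly on the measured frequency response, and the noise is covered by an additive uncertainty. Extensions treat generalized plants (Schuchert et al., 2024) and sampled, uncertain responses (Spin et al., 2026). The motivation is that the plant may be far more complex than its controller. This raises a basic question: does the amount of data needed depend on the complexity of the plant or on that of the controller?

Classical direct methods give partial answers. Iterative feedback tuning obtains unbiased gradients, but needs new closed-loop experiments at every step (Hjalmarsson et al., 1998). Virtual-reference and correlation-based tuning use one batch of data, but minimize an approximation of the closed-loop criterion (Campi et al., 2002; van Heusden et al., 2011). When the plant order is fixed and the data grow, identifying a full-order model first is statistically efficient (Hjalmarsson, 2005; Formentin et al., 2014).

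Finite-sample guarantees have mainly been obtained through a model. The $H_\infty$ error of an FIR model of length $d$ is of order $\sqrt{d\log d/E}$ (Tu et al., 2017). From passive data, estimating only the $H_\infty$ norm is equally hard (Tu et al., 2019). The bounds for robust designs are linear in the model error (Boczar et al., 2018; Zheng et al., 2021). Certainty equivalence attains the rate $1/E$, with constants or higher-order terms that grow with the model dimension (Mania et al., 2019; Wagenmaker et al., 2021).

This paper shows that, for the $H_2$ criterion, the plant order and the accuracy can be separated completely.

1. Above an energy of order $d\log d$, one batch of data gives a controller whose excess cost is $O(\sqrt{p/E})$, or $O(p/E)$ under quadratic growth. The comparison is with controllers of prescribed margin, and the constants do not depend on $d$ (Theorem 1).
2. A reliably stabilizing design needs energy $\sigma^2\|KS\|_2^2\,d\log d$ to approach a controller $K$, whatever input is chosen in advance (Theorem 2). For a fixed plant and a compact structure with quadratic growth, this constant is exact (Corollary 1).
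3. The rate $\sqrt{p/E}$ cannot be improved in general. Any model identified without knowledge of the objective, and then treated as the plant, loses order $d/E$ in the worst case (Theorem 3).

For fixed $p$ and $E$ of order $d\log d$, the two worst-case errors are $1/\sqrt{d\log d}$ and $1/\log d$.

Several ingredients are known. Products of independent experiments are used in the tuning methods above. The use of holomorphy to remove Gaussian bias appears in Stefanski (1989) and Lepski et al. (1999), and it explains the exponentially small bias of frequency-response ratios (Pintelon and Schoukens, 2012). Smooth functionals in growing dimension are treated by Koltchinskii and Zhilova (2021). Vapnik–Chervonenkis (VC) bounds for controller families appear in Vidyasagar (2001). The lower bound uses the truncated second-moment method (Ingster and Suslina, 2003), and can be read as a least costly experiment in the sense of Bombois et al. (2006).

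The analysis is asymptotic in $d$, with fixed numbers of inputs and outputs. It does not cover $H_\infty$ objectives or experiments that adapt to the measured output. Like other fixed-structure problems, the design problem is non-convex, and no efficient global solver is claimed.

## 2 Preliminaries

The spectral norm is denoted by $\|\cdot\|$, and the Frobenius or Euclidean norm by $|\cdot|$. The symbol $\int$ denotes the mean over $\omega\in[-\pi,\pi]$, so that $\|H\|_2^2=\int|H(e^{j\omega})|^2$. Let $\mathcal D=\{|z|\ge1\}\cup\{\infty\}$.

The plant has $m$ inputs and $n$ outputs:

$$y(t)=\sum_{k=1}^d g_k\,u(t-k)+e(t),\qquad G(z)=\sum_{k=1}^d g_kz^{-k},$$

where the $e(t)$ are independent $N(0,\sigma^2I)$ vectors. The set of such plants with $\|G\|_\infty\le M$ is $\mathcal G_d(M)$. The numbers $d$, $M$ and $\sigma$ are known. An *experiment* is a finite input sequence, fixed in advance and applied to the plant at rest. Its energy is $\sum_t|u(t)|^2$. All limits are taken as $d\to\infty$.

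The design uses the following experiment. A multisine of period $d$, with equal amplitudes on all $d$ lines, is applied to one input for $L+1$ periods. The first period is discarded and the others are averaged. This is done twice for each input. Let $E$ be the energy of the retained periods. We take $L\to\infty$, so the total energy is $(1+o(1))E$.

The input circulant is a multiple of an orthogonal matrix. Interpolating the two measured frequency responses therefore gives

$$\hat G_i=G+\xi_i,\qquad \xi_i(z)=\sum_{k=1}^d\xi_{i,k}z^{-k},\qquad i=1,2,$$

where all entries of all $\xi_{i,k}$ are independent $N(0,v)$ variables, with $v=2m\sigma^2/E$. The average $\bar G=(\hat G_1+\hat G_2)/2$ is the least-squares model.

A *structure* is a family $\mathcal K=\{K_\theta=X_\theta Y_\theta^{-1}:\theta\in\Theta\subset\mathbb R^p\}$ containing the zero controller. The factors are stable, real rational and affine in $\theta$. The matrix $Y_\theta(\infty)$ is invertible, and the stacked matrix $[Y_\theta;X_\theta]$ has full column rank on $\mathcal D$. This covers the centralized, decentralized and distributed polynomial controllers of Karimi and Kammer (2017). The structure is *compact* if it does not depend on $d$ and $\Theta$ is compact.

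Let $S=(I+GK)^{-1}$, and let $W$ be any frequency weight with $\|W\|_\infty\le1$. The cost and the stability margin are

$$J(G,K)=\left\|W\begin{bmatrix}S\\KS\end{bmatrix}\right\|_2^2,\qquad b(G,K)=\frac1{\|KS\|_\infty}.$$

If $K$ is not stabilizing, that is, if $\det(Y+GX)$ vanishes somewhere in $\mathcal D$, we set $J=\infty$ and $b=0$. For a prescribed margin $r>0$, define

$$J_r(G)=\inf\{J(G,K):K\in\mathcal K,\ b(G,K)\ge r\},\qquad E_r=\frac{m\sigma^2\,d\log d}{r^2}.$$

Three standard facts will be used.

**(F1)** If $\xi$ is Gaussian with covariance at most $vI$ and $h$ is $\Lambda$-Lipschitz, then $\Pr\{h(\xi)-\mathbb Eh(\xi)>t\}\le e^{-t^2/(2v\Lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6).

**(F2)** Suppose a separable process satisfies $\Pr\{|Z_a-Z_{a'}|>t\}\le2e^{-t^2/D(a,a')^2}$, where $D$ has covering numbers $N(\epsilon)$. Then, with probability at least $1-2e^{-u^2}$,

$$\sup_{a,a'}|Z_a-Z_{a'}|\le C\Big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+u\sup D\Big)$$

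(Vershynin, 2018, Theorem 8.1.6).

**(F3)** Sets defined by one polynomial inequality of degree at most $k$ in $p$ parameters have VC dimension at most $Cp\log(k+1)$ (Goldberg and Jerrum, 1995). A class of functions bounded by one, whose subgraphs have VC dimension $h$, has $L^2$ covering numbers at most $(C/\epsilon)^{Ch}$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

## 3 Control Performance

In Sections 3 and 4, fix $\eta>0$ and assume $E\ge(1+\eta)E_r$. Choose $\kappa>0$ such that

$$r-5\kappa>r/\sqrt{1+\eta}. \tag{1}$$

The positive constants $C$ and $c$ depend only on $n,m,M,r,\eta$.

At a fixed frequency, the entries of $\xi_i(e^{j\omega})$ are independent. Each is a planar Gaussian vector with principal variances $(s^2\pm|\chi(\omega)|)/2$, where

$$s^2=vd\le\frac{2r^2}{(1+\eta)\log d},\qquad \chi(\omega)=v\sum_{k=1}^de^{-2j\omega k}. \tag{2}$$

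Near the threshold, the noise level $s$ decreases only logarithmically. The aim is nevertheless to compare costs with an error of order $\sqrt v=s/\sqrt d$.

### 3.1 The criterion

Let $\mathcal P$ be the compact manifold of orthogonal projectors of rank $n$ in $\mathbb C^{n+m}$. For $\Pi\in\mathcal P$ with range spanned by $[Y;X]$, and for $g\in\mathbb C^{n\times m}$, put

$$T(\Pi,g)=\begin{bmatrix}Y\\X\end{bmatrix}(Y+gX)^{-1},\qquad \rho(\Pi,g)=\frac1{\|X(Y+gX)^{-1}\|},$$

with $\rho=0$ if $Y+gX$ is singular. Neither quantity depends on the basis.

With $Q=X(Y+gX)^{-1}$, we have $Y+(g+\Delta)X=(I+\Delta Q)(Y+gX)$. The smallest $\Delta$ that makes this singular has norm $1/\|Q\|$ and can be taken of rank one. Hence $\rho$ is the distance from $g$ to the singular set in both the spectral and the Frobenius norm. Since $T=[I-gQ;Q]$ blows up at singular points, $\rho$ is continuous with values in $[0,\infty]$.

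For $K=XY^{-1}$, let $\Pi_K(z)$ be the projector onto the range of $[Y(z);X(z)]$. The maximum principle gives

$$b(G,K)=\min_{z\in\mathcal D}\rho(\Pi_K(z),G(z)). \tag{3}$$

In particular, $b$ is 1-Lipschitz in $G$ for the $H_\infty$ norm. The distance between controllers is measured by $D(K,K')=\|\Pi_K-\Pi_{K'}\|_2\le\sqrt{2n}$.

Let $\mathcal B=\{g:\|g\|\le M+2r\}$. Fix two smooth, compactly supported functions on $\mathcal P\times\mathbb C^{n\times m}$:

- a matrix function $\Phi$ that equals $T$ on the compact set $\{\rho\ge\kappa,\ g\in\mathcal B\}$;
- a function $\psi$ with values in $[0,1]$ that equals one on $\{\rho\le2\kappa,\ g\in\mathcal B\}$ and zero on $\{\rho\ge3\kappa\}$.

With $B=\max|\Phi|$, define

$$f(\Pi,g_1,g_2)=\operatorname{Re}\operatorname{tr}\big[\Phi(\Pi,g_1)^*W^*W\,\Phi(\Pi,g_2)\big]+8B^2\psi(\Pi,g_1),$$

$$\hat J(K)=\int f(\Pi_K,\hat G_1,\hat G_2). \tag{4}$$

The first term correlates the two measured closed-loop responses. The second penalizes frequencies at which the measured loop is nearly singular.

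The first and second derivatives of $f$ in $(\Pi,g_1,g_2)$ are bounded. Consequently,

$$f(\Pi,\cdot,\cdot)-f(\Pi',\cdot,\cdot)\ \text{ has supremum norm and Lipschitz constant at most }C|\Pi-\Pi'|. \tag{5}$$

### 3.2 Bias

**Lemma 1.** *For all sufficiently large $d$, all $G\in\mathcal G_d(M)$, and all controllers with $b(G,K)\ge\kappa$ and $b(G,K_0)\ge r$,*

$$J(G,K)-J(G,K_0)\le\mathbb E\hat J(K)-\mathbb E\hat J(K_0)+C\sqrt v\,D(K,K_0).$$

**Proof:** Fix a frequency, and let $g,\Pi,\Pi_0$ be the values of $G,\Pi_K,\Pi_{K_0}$ there. We first replace the noise by independent matrices $\zeta_1,\zeta_2$ with density proportional to $e^{-|\zeta|^2/s^2}$. Define

$$\operatorname{err}(\Pi)=\mathbb Ef(\Pi,g+\zeta_1,g+\zeta_2)-|WT(\Pi,g)|^2.$$

Steps 1 to 3 prove

$$\operatorname{err}(\Pi_0)-\operatorname{err}(\Pi)\le C\sqrt v\,|\Pi-\Pi_0|. \tag{6}$$

*Step 1: tail and mean value.* Take $d$ so large that $\mathbb E|\zeta_1|\le s\sqrt{nm}\le\kappa/4$. By (F1),

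$$\tau(a):=\Pr\{|\zeta_1|>a\}\le\exp\big(-(a-\kappa/2)_+^2/s^2\big). \tag{7}$$

By (1), $(r-5\kappa)^2=r^2/(1+\eta)+c$. Together with (2), this gives

$$\tau(r-4\kappa)\le d^{-1/2}e^{-c/s^2}\le Cs/\sqrt d=C\sqrt v. \tag{8}$$

Suppose $0\le a\le\min\{\rho(\Pi,g),r\}-\kappa$ and $|\zeta|\le a$. On the disc $|w|\le1$, the function $w\mapsto\Phi(\Pi,g+w\zeta)$ equals $T(\Pi,g+w\zeta)$ and is holomorphic. Its mean over the unit circle is therefore $T(\Pi,g)$. The law of $\zeta_1$ is invariant under multiplication by a unit complex number, so

$$\mathbb E\big[\Phi(\Pi,g+\zeta_1)\,\mathbf 1\{|\zeta_1|\le a\}\big]=(1-\tau(a))\,T(\Pi,g). \tag{9}$$

*Step 2: the case $\rho(\Pi,g)\ge r-\kappa$.* Let $\mathcal A$ be the event that both $|\zeta_i|\le r-4\kappa$. The penalty vanishes on $\mathcal A$, and $f(\Pi,g,g)=|WT(\Pi,g)|^2$. Independence and (9) give

$$\operatorname{err}(\Pi)=\mathbb E\big[\big(f(\Pi,g+\zeta_1,g+\zeta_2)-f(\Pi,g,g)\big)\mathbf 1_{\mathcal A^c}\big].$$

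The same identity always holds for $\Pi_0$. Hence (5) and (8) prove (6) in this case. They also show that $|\operatorname{err}(\Pi_0)|\le C\sqrt v$, since $f$ is bounded.

*Step 3: the case $\kappa\le\rho(\Pi,g)<r-\kappa$.* The function $\min\{\rho,r\}$ is uniformly continuous on $\mathcal P\times\mathcal B$, so $|\Pi-\Pi_0|\ge c$. It is therefore enough to show that $\operatorname{err}(\Pi)\ge0$.

Put $a=\rho(\Pi,g)-\kappa$. By (9), $|\mathbb E\Phi(\Pi,g+\zeta_1)-T(\Pi,g)|\le2B\tau(a)$. The first term of $f$ thus has expectation

$$|W\,\mathbb E\Phi(\Pi,g+\zeta_1)|^2\ge|WT(\Pi,g)|^2-4B^2\tau(a). \tag{10}$$

Choose $\Delta$ with $|\Delta|=a+\kappa$ and $\rho(\Pi,g+\Delta)=0$. Let $\Delta'$ be the point of the segment $[0,\Delta]$ with $|\Delta'|=(a-\kappa/2)_+$. If $|\zeta_1-\Delta'|\le\kappa/2$, then $|\zeta_1-\Delta|\le2\kappa$, and so $\psi(\Pi,g+\zeta_1)=1$. Averaging the Gaussian density over the points $\Delta'\pm x$ yields

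$$\mathbb E\psi(\Pi,g+\zeta_1)\ge e^{-|\Delta'|^2/s^2}\Pr\{|\zeta_1|\le\kappa/2\}\ge\tau(a)/2.$$

The last inequality uses (7) and Markov's inequality. The penalty therefore compensates the loss in (10), and (6) follows.

*Step 4: the actual noise.* Couple $\xi_i(e^{j\omega})$ with $\zeta_i$ by rescaling each entry along its principal axes. Since $\big|\sqrt{s^2\pm|\chi|}-s\big|\le|\chi|/s$,

$$\mathbb E|\xi_i(e^{j\omega})-\zeta_i|^2\le nm\,|\chi(\omega)|^2/s^2.$$

By (5), using the actual noise changes the left side of (6) by at most $C|\Pi-\Pi_0|\,|\chi|/s$. Parseval's identity gives $\int|\chi|^2/s^2=v$. Integrating and applying the Cauchy–Schwarz inequality completes the proof. ∎

### 3.3 Fluctuations

**Lemma 2.** *The process $Z(K)=\hat J(K)-\mathbb E\hat J(K)$ satisfies*

$$\Pr\{|Z(K)-Z(K')|>t\}\le2\exp\Big(-\frac{t^2}{Cv\,D(K,K')^2}\Big). \tag{11}$$

*With probability at least $1-2e^{-u^2}$,*

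$$\sup_{K,K'\in\mathcal K}|Z(K)-Z(K')|\le C\sqrt v\,(\sqrt p+u).$$

**Proof:** Regard $\hat J(K)-\hat J(K')$ as a function of the noise coefficients. By (5), the Cauchy–Schwarz inequality and Parseval's identity, its Lipschitz constant is at most $CD(K,K')$. Then (F1) gives (11).

With $V=[Y_\theta;X_\theta]$, we have $\Pi_{K_\theta}=V(V^*V)^{-1}V^*$. At each frequency, the real and imaginary parts of its entries are ratios of polynomials in $\theta$ of degree at most $2n$, with positive denominator $\det(V^*V)$. Applying (F3) to each entry shows that $(\mathcal K,D)$ has covering numbers at most $(C/\epsilon)^{Cp}$. The process is continuous for $D$ by (5), so (F2) gives the second claim. ∎

## 4 Robust Controller Design

The controller $\hat K$ is a solution of

$$\min_{K\in\mathcal K}\ \hat J(K)\qquad\text{subject to}\qquad b(\bar G,K)\ge\beta. \tag{12}$$

The constraint is the usual robust stability condition for an additive uncertainty of radius $\beta$, and the zero controller satisfies it. If only an approximate minimizer is available, a constant multiple of its tolerance is added to the bounds below. Two cases are considered:

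- **(A)** The structure is compact, $E\ge(1+\eta)E_r$, and $\beta=4\kappa$.
- **(B)** The structure is arbitrary and may depend on $d$, $E\ge4(1+\eta)E_r$, and $\beta=r/2$.

### 4.1 Stability analysis

**Lemma 3.** *In both cases, the following hold with probability $1-o(1)$, uniformly in $G\in\mathcal G_d(M)$ and $E$:*

1. *Every $K\in\mathcal K$ with $b(G,K)\ge r$ is feasible in (12).*
2. *Every feasible $K$ satisfies $b(G,K)\ge\kappa$.*

**Proof:** Let $\bar\xi=\bar G-G$. We first show that, for every $\epsilon>0$, with probability $1-o(1)$,

$$\|\bar\xi\|_\infty\le(1+\epsilon)\,s\sqrt{(\log d)/2}=(1+\epsilon)\,r\sqrt{E_r/E}. \tag{13}$$

By (F1),

$$\Pr\{|\bar\xi(e^{j\omega})|>s\sqrt{nm}+t\}\le\exp\Big(-\frac{2t^2}{s^2+|\chi(\omega)|}\Big).$$

Fix a large integer $R$, take a uniform grid of $Rd$ frequencies, and set $2t^2=(1+2/R)s^2\log d$. Since $|\chi|/s^2\le1/(d|\sin\omega|)$, all but a bounded number of grid points satisfy $|\chi|\le s^2/R$. At these points the probability is $o(1/d)$, and at the others it is at most $d^{-1/2}$. By Bernstein's inequality, $\sup|\bar\xi|$ exceeds its maximum on the grid by a factor of at most $(1-\pi/R)^{-1}$. This proves (13).

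In case (B), (1) and (13) give $\|\bar\xi\|_\infty\le(r-5\kappa)/2$. Both claims follow from the Lipschitz property of $b$.

In case (A), they give $\|\bar\xi\|_\infty\le r-5\kappa$, which proves the first claim. For the second, write $b^r=\min\{b,r\}$. The function $\min\{\rho(\Pi_{K_\theta}(z),g),r\}$ is uniformly continuous on $\Theta\times\mathcal D\times\mathcal B$. By (3), there is a finite set $\mathcal K_0\subset\mathcal K$, independent of $d$, such that every $K\in\mathcal K$ has some $K'\in\mathcal K_0$ with

$$|b^r(G',K)-b^r(G',K')|\le\kappa\qquad\text{whenever }\|G'\|_\infty\le M+r.$$

For each $K'\in\mathcal K_0$, let $z'$ attain the minimum in (3) for the true plant. This point is not random, and $\mathbb E|\bar\xi(z')|^2\le nms^2\to0$. Hence, with probability $1-o(1)$, all $K'\in\mathcal K_0$ satisfy

$$b(\bar G,K')\le\rho(\Pi_{K'}(z'),\bar G(z'))\le b(G,K')+\kappa.$$

If $b(\bar G,K)\ge4\kappa$, we obtain in turn $b(\bar G,K')\ge3\kappa$, $b(G,K')\ge2\kappa$ and $b(G,K)\ge\kappa$. ∎

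**Remark 1:** In case (A), the radius $\beta$ can be much smaller than the identification error. The controller need not stabilize the whole confidence ball. This is what saves the factor four in energy.

### 4.2 Performance guarantee

The cost is said to have *quadratic growth* at $\theta_*\in\Theta$ if $K_{\theta_*}$ is stabilizing and, for some $\Lambda,\mu>0$ and all $\theta,\theta'\in\Theta$,

$$D(K_\theta,K_{\theta'})\le\Lambda|\theta-\theta'|,\qquad J(G,K_\theta)\ge J(G,K_{\theta_*})+\mu|\theta-\theta_*|^2. \tag{14}$$

A suitable $\Lambda$ always exists for a compact structure, because the singular values of $[Y_\theta;X_\theta]$ are bounded away from zero.

**Theorem 1.** *Assume (A) or (B), and let $G\in\mathcal G_d(M)$ and $0<\delta<1$. With probability $1-o(1)$, the controller $\hat K$ stabilizes $G$ with margin at least $\kappa$. With probability at least $1-\delta-o(1)$,*

$$J(G,\hat K)-J_r(G)\le C\sigma\sqrt{\frac{p+\log(1/\delta)}{E}}. \tag{15}$$

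*If (14) holds and $b(G,K_{\theta_*})\ge r$, then with the same probability*

$$J(G,\hat K)-J(G,K_{\theta_*})\le\frac{C\Lambda^2\sigma^2}{\mu}\,\frac{p+\log(1/\delta)}{E}. \tag{16}$$

*The constant $C$ depends only on $n,m,M,r,\eta$. The $o(1)$ terms are uniform in $G$, $W$ and $E$.*

**Proof:** Work on the event of Lemma 3, which gives the stability claim. Every $K_0\in\mathcal K$ with margin at least $r$ is feasible, so $\hat J(\hat K)\le\hat J(K_0)$. Lemma 1 is an inequality between deterministic functions of $K$, and can be evaluated at $\hat K$. This gives

$$J(G,\hat K)-J(G,K_0)\le Z(K_0)-Z(\hat K)+C\sqrt v\,D(\hat K,K_0). \tag{17}$$

Let $u^2=\log(3/\delta)$. Lemma 2 and the infimum over $K_0$ yield (15).

For (16), take $K_0=K_{\theta_*}$ and $t=C_1\Lambda\sqrt v(\sqrt p+u)/\mu$. For each integer $k\ge0$, apply (11) and (F2) to the Euclidean ball $|\theta-\theta_*|\le2^kt$, with deviation $2^ku$. If $C_1$ is large enough, then throughout this ball

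$$|Z(K_\theta)-Z(K_0)|\le C\Lambda\sqrt v\,2^kt\,(\sqrt p+2^ku)\le\mu4^kt^2/16.$$

The total probability of failure is at most $\sum_k2e^{-4^ku^2}\le\delta$.

Write $\hat K=K_{\hat\theta}$ and $x=|\hat\theta-\theta_*|$. The fluctuation in (17) is at most $\mu\max\{x,t\}^2/4$, and the last term is at most $\mu tx/4$. Hence

$$\mu x^2\le J(G,\hat K)-J(G,K_0)\le\tfrac12\mu\max\{x,t\}^2.$$

It follows that $x\le t$ and that the excess cost is at most $\mu t^2/2$. This is (16). ∎

**Remark 2:** Two different requirements lead to the same energy. Up to the allowance $\kappa$, the tail in (8) is $d^{-E/(2E_r)}$. It falls below $d^{-1/2}$ exactly when $E>E_r$, which is also when the error in (13) falls below the margin.

## 5 Fundamental Limits

### 5.1 Energy required for stability

A *design* consists, for each $d$, of an experiment and a possibly randomized rule that returns a controller. It is *safe on* $\mathcal G_d(M)$ if the probability of returning a non-stabilizing controller tends to zero uniformly on that set. Write $Q(K)=K(I+G_0K)^{-1}$ for a given plant $G_0$.

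**Theorem 2.** *Let $G_0$ be a fixed FIR plant, let $K_0$ stabilize it, and let $0<a<\|Q(K_0)\|_2^2$. There are $M$ and $\epsilon>0$ such that every design that is safe on $\mathcal G_d(M)$ and uses energy at most $a\sigma^2d\log d$ satisfies*

$$\Pr\nolimits_{G_0}\{\hat K\text{ stabilizes }G_0\text{ and }\|Q(\hat K)-Q(K_0)\|_\infty\le\epsilon\}\to0.$$

**Proof:** We construct many resonances, each of which destabilizes all controllers near $K_0$. We then show that the experiment cannot detect one chosen at random. Constants in this proof may depend on $G_0$, $K_0$ and $a$.

*Step 1: the resonances.* Let $q_i$ be the $i$-th row of $Q(K_0)$, and put $\omega_k=2\pi k/d$ and $w_{ik}=|q_i(e^{j\omega_k})|^2$. For $0<\lambda<1$, let $\mathcal I$ be the set of pairs $(i,k)$ with $\lambda\le\omega_k\le\pi-\lambda$ and $w_{ik}\ge\lambda^2$. By convergence of Riemann sums, $\lambda$ can be chosen so that, for large $d$,

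$$\frac2d\sum_{\mathcal I}w_{ik}\ge a'>(1+\lambda)^2a \tag{18}$$

with $a'$ fixed. Define

$$\phi_k(z)=\frac1d\sum_{t=1}^de^{j\omega_kt}z^{-t},\qquad x_{ik}=\frac{q_i(e^{j\omega_k})^*}{w_{ik}},$$

$$\Delta_{ik}=-(1+\lambda)\,(x_{ik}\phi_k+\bar x_{ik}\phi_{-k})\,\mathbf e_i^{\mathsf T},$$

where $\mathbf e_i$ is the $i$-th unit vector. The coefficients of $\Delta_{ik}$ are real, and $G_0+\Delta_{ik}\in\mathcal G_d(M)$ for $M=\|G_0\|_\infty+4/\lambda$.

Put $z=e^{j\omega_k+w/d}$. Uniformly over $\mathcal I$, and over $w$ in compact subsets of $\operatorname{Re}w>0$, we have $\phi_k(z)\to(1-e^{-w})/w$, $\phi_{-k}(z)\to0$ and $q_i(z)x_{ik}\to1$. If $\|Q(K)-Q(K_0)\|_\infty\le\epsilon$, it follows that

$$\det(I+\Delta_{ik}Q(K))=1-(1+\lambda)\frac{1-e^{-w}}{w}+O(\epsilon)+o(1).$$

The leading function has a positive real zero. By Rouché's theorem, for small fixed $\epsilon$ and large $d$, the determinant has a zero with $|z|>1$. Thus every controller in the event of the theorem fails to stabilize every plant $G_0+\Delta_{ik}$.

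*Step 2: their effect on the data.* We may assume that the entire response to the input is recorded, since this only adds information. Let $h_{ik}=\sigma^{-1}\Delta_{ik}u$ be the normalized change of the output.

On the unit circle, $|\phi_k|\le\min\{1,\pi/(d\operatorname{dist}(\omega,\omega_k))\}$. This bound and Parseval's identity give

$$\sum_{k=1}^d|\phi_k|^2=1,\qquad \sum_{k=1}^d|\phi_k|=O(\log d),\qquad \sum_{\lambda\le\omega_k\le\pi-\lambda}|\phi_k\phi_{-k}|=o(1).$$

Integrating against the energy spectrum of the input yields

$$\sum_{\mathcal I}w_{ik}|h_{ik}|^2\le(1+o(1))(1+\lambda)^2a\,d\log d, \tag{19}$$

$$\sum_{\alpha,\alpha'\in\mathcal I}|\langle h_\alpha,h_{\alpha'}\rangle|=O(d\log^3d). \tag{20}$$

By (18) and (19), the weighted mean of $|h_\alpha|^2$ is at most $2(1-2\epsilon_1)\log d$ for some fixed $\epsilon_1>0$. By Markov's inequality, the indices with

$$|h_\alpha|^2\le2(1-\epsilon_1)\log d \tag{21}$$

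carry at least a fraction $\epsilon_1$ of the weight. The weights are bounded, so there are at least $cd$ such indices.

Join two of them when $|\langle h_\alpha,h_{\alpha'}\rangle|>1/\log d$. By (20), this graph has $O(d\log^4d)$ edges. Turán's theorem gives an independent set $\mathcal J$ with at least $cd/\log^4d$ elements.

*Step 3: the likelihood ratio.* Let $L_\alpha$ be the likelihood ratio of $G_0+\Delta_\alpha$ to $G_0$, and put $L'_\alpha=L_\alpha\mathbf 1\{L_\alpha\le d^{1-\epsilon_1/2}\}$. Under $G_0+\Delta_\alpha$, the variable $\log L_\alpha$ is $N(|h_\alpha|^2/2,|h_\alpha|^2)$. By (21), $\mathbb E_{G_0}L'_\alpha\to1$ uniformly on $\mathcal J$. For distinct $\alpha,\alpha'\in\mathcal J$,

$$\mathbb E_{G_0}(L'_\alpha)^2\le d^{1-\epsilon_1/2},\qquad \mathbb E_{G_0}L'_\alpha L'_{\alpha'}\le e^{\langle h_\alpha,h_{\alpha'}\rangle}\le e^{1/\log d}.$$

The average of $L'_\alpha$ over $\mathcal J$ therefore tends to one in mean square. Since $L_\alpha\ge L'_\alpha$, every event $\mathcal A$ satisfies

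$$\max_{\alpha\in\mathcal J}\Pr\nolimits_{G_0+\Delta_\alpha}(\mathcal A)\ge\Pr\nolimits_{G_0}(\mathcal A)-o(1).$$

For the event in the theorem, the left side tends to zero by Step 1 and safety. ∎

**Corollary 1.** *Let $G_0$ be a fixed FIR plant and $\mathcal K$ a compact structure. Assume quadratic growth at $\theta_*$, with $K_*=K_{\theta_*}\ne0$, and put*

$$E_*=\sigma^2\|Q(K_*)\|_2^2\;d\log d.$$

*For every $0<\eta<1$ and all sufficiently large $M$:*

1. *Every design with values in $\mathcal K$ that is safe on $\mathcal G_d(M)$ and uses energy at most $(1-\eta)E_*$ has an excess cost on $G_0$ bounded away from zero, with probability tending to one.*
2. *There is a fixed input filter for which design (12) is safe on $\mathcal G_d(M)$ whenever $E\ge(1+\eta)E_*$, and has excess cost $O(\sigma^2/E)$ in probability on $G_0$.*

**Proof:** The map $\theta\mapsto Q(K_\theta)$ is continuous in the $H_\infty$ norm at $\theta_*$. The first claim follows from Theorem 2 and (14).

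For the second, write $Q=Q(K_*)$. Take a stable and stably invertible spectral factor $F_0F_0^*=QQ^*+\epsilon I$. It satisfies $\|F_0^{-1}Q\|_\infty\le1$ and $\|F_0\|_2^2=\|Q\|_2^2+m\epsilon$. Approximation and rescaling give a polynomial $F$ in $z^{-1}$, of some degree $\ell$ and with a stable inverse, such that

$$\|F\|_2^2=m,\qquad m\|F^{-1}Q\|_\infty^2<(1+\eta/2)\|Q\|_2^2.$$

Passing the multisines through $F$ leaves the total energy equal to $(1+o(1))E$. Apply case (A) of Theorem 1 to the plant $GF$ of length $d+\ell$, the factors $(F^{-1}X_\theta,Y_\theta)$, and the weight $W\operatorname{diag}(I,F)$, rescaled to norm one. Stability is unchanged, and the cost changes only by a constant factor. With $r=1/\|F^{-1}Q\|_\infty$, the energy $E_r$ is at most $(1+\eta/2)E_*$ for large $d$. The claim follows from (16), with a smaller $\eta$. ∎

**Remark 3:** The number $\sigma^2\|KS\|_2^2$ is the power of the control signal produced by the noise in closed loop. The experiment must therefore inject the energy that the target controller would spend on this noise during $d\log d$ samples. Attaining the exact constant requires an input spectrum matched to that controller.

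### 5.2 Accuracy and comparison with identification

**Theorem 3.** *Let $n=m=M=r=1$, $d\ge2$ and $E\ge\sigma^2d\log d$. There is an absolute constant $c>0$ such that the following hold for every experiment of energy at most $E$.*

1. *For each $p\le d$, there are a structure with $p$ parameters and a weight such that every rule returning $\hat K\in\mathcal K$ satisfies, on some $G\in\mathcal G_d(1)$ and with probability at least $c$,*
$$J(G,\hat K)-J_r(G)\ge c\,\sigma\sqrt{p/E}.$$
2. *Let $\tilde G$ be a strictly proper model of any order, computed from the data by any rule that does not use $W$. For $\mathcal K=\{0,1/2\}$, there are $G\in\mathcal G_d(1)$ and a weight such that, with probability at least $c$, the minimizer $\tilde K$ of $J(\tilde G,\cdot)$ satisfies*
$$J(G,\tilde K)-J_r(G)\ge c\,\sigma^2d/E.$$

**Proof:** Let $k=p$ in the first part and $k=d$ in the second. Draw $g_1,\dots,g_k$ independently and uniformly from $\pm\epsilon\sigma/\sqrt E$, where $\epsilon$ is a small absolute constant. Set the other coefficients to zero. Then $\gamma:=\|G\|_2=\epsilon\sigma\sqrt{k/E}\le2\epsilon$.

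The Salem–Zygmund inequality (Kahane, 1985) gives $\mathbb E\|G\|_\infty\le C\gamma\sqrt{\log(k+1)}\le C\epsilon$. Thus $\|G\|_\infty\le\sqrt\epsilon$ except with probability $C\sqrt\epsilon$.

Changing one sign moves the mean output by at most $2\epsilon\sigma$. By Pinsker's inequality, it changes the law of the data by at most $\epsilon$ in total variation. Hence $\mathbb E\big|\mathbb E[g_t\mid y]\big|\le\epsilon|g_t|$, and $\mathbb E\big\|\mathbb E[G\mid y]\big\|_2^2\le\epsilon\gamma^2$. Every function $A$ computed from the data with $\|A\|_2\le1$ therefore satisfies

$$\mathbb E\langle G,A\rangle\le\sqrt\epsilon\,\gamma. \tag{22}$$

In each part, we show that the stated loss occurs together with $\|G\|_\infty\le\sqrt\epsilon$ with probability bounded below under this prior. Some fixed plant then has the required property.

*Part 1.* Take $K_\theta=\sum_{t=0}^{p-1}\theta_tz^{-t}$ subject to $\|K_\theta\|_\infty\le1/2$, and $W=[(1+z^{-p})/2,\ 0]$. If $\|G\|_\infty\le1$, all these controllers have margin at least one. Expanding $|1+GK|^{-2}$ gives

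$$J(G,K_\theta)=\tfrac12-\tfrac12\ell(\theta)+O(\gamma^2),\qquad \ell(\theta)=\sum_{t=1}^pg_t\theta_{p-t}.$$

Let $t_0=\lceil p/2\rceil$ and $f_t=(1-|t-t_0|/t_0)_+$. These are the coefficients of a shifted Fejér kernel, which has $L^1$ norm one. Put $G_f=\sum_tf_tg_tz^{-t}$. Convolving the kernel with $G_f/|G_f|$ gives a real polynomial $\sum_{t=1}^pa_tz^{-t}$ bounded by one, with $\sum_tg_ta_t=\int|G_f|$. The choice $\theta_{p-t}=a_t/2$ is admissible. Khintchine's inequality gives $\mathbb E\int|G_f|\ge c_0\gamma$, so $\mathbb E\max_\theta\ell(\theta)\ge c_0\gamma/2$.

On the other hand, (22) gives $\mathbb E\ell(\hat\theta)\le\sqrt\epsilon\gamma/2$. For small $\epsilon$, the difference $\max\ell-\ell(\hat\theta)$ lies in $[0,\gamma]$ and has mean at least $c_0\gamma/4$. It is therefore at least $c_0\gamma/8$ with probability at least $c_0/8$. Decreasing $\epsilon$ absorbs the term $O(\gamma^2)$ and the exceptional event.

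*Part 2.* Let $H=G/2$, $h=\gamma/2$ and $W=\frac12\operatorname{diag}(1+H,\sqrt2h)$. The zero controller has cost $(1+h^2)/4$ on the plant, and also on the model unless the model is unstable. If the gain $1/2$ stabilizes the model, put $\tilde S=(1+\tilde G/2)^{-1}$. Since $\tilde S(\infty)=1$,

$$4J(\tilde G,1/2)=1+\|(1+H)\tilde S-1\|_2^2+\tfrac12h^2\|\tilde S\|_2^2,\qquad \|\tilde S\|_2\ge1. \tag{23}$$

On the true plant, the same formula gives $4J(G,1/2)\le1+2h^2/3$ when $\|G\|_\infty\le\sqrt\epsilon$. Choosing zero then loses at least $h^2/12$.

Suppose first that, under the prior, the model is stable with probability at least $0.9$. A stable model can prefer $1/2$, or give a tie, only if $\|(1+H)\tilde S-1\|_2\le h/\sqrt2$. With $\tilde H=1-\tilde S$, we have

$$H-\tilde H=\frac{(1+H)\tilde S-1+H^2}{1+H}.$$

For small $\epsilon$, this implies $\|H-\tilde H\|_2\le0.8h$. The cosine of the angle between $H$ and $\tilde H$ is then at least $0.6$. Define this cosine as zero when $\tilde H$ is zero or undefined. It is always at least $-1$, and its mean is at most $\sqrt\epsilon$ by (22). It therefore reaches $0.6$ with probability at most $(1+\sqrt\epsilon)/1.6$. Hence zero is selected, and $\|G\|_\infty\le\sqrt\epsilon$, with probability at least $1/4$. The loss is $h^2/12=\epsilon^2\sigma^2d/(48E)$.

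Suppose instead that the model is unstable with probability greater than $0.1$, and take $W=[0,\ 1]$. The zero controller is optimal for the plant but does not stabilize such a model. The design then selects $1/2$, or has no solution, which counts as an infinite loss. In either case it loses at least $1/4$, which exceeds $c\sigma^2d/E$ for small $c$. ∎

**Remark 4:** The second part concerns treating the model as the plant. No information is lost by identification itself, since $\bar G$ is a sufficient statistic. The weight in the first case of its proof depends on the plant and has order $d$. The next section exhibits a gap for least squares with a fixed first-order weight.

## 6 Example

Consider

$$G=z^{-1},\qquad K_q=\frac{q}{1-qz^{-1}},\quad 0\le q\le\tfrac34,\qquad W=\Big[\frac1{2-z^{-1}},\ 0\Big].$$

Here $K_qS=q$ and $J(G,K_q)=\frac14+\frac13(q-\frac12)^2$. The optimal controller has margin $r=2$. Since $KS$ is constant, the flat multisine attains the threshold

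$$E_r=E_*=\tfrac14\sigma^2d\log d.$$

For $E\ge(1+\eta)E_*$, design (12) has excess cost $O(\sigma^2/E)$ in probability.

Now let $E\ge\sigma^2d\log d$ and $E=o(\sigma^2d^2)$, and minimize the usual criterion $J(\bar G,K_q)$ instead. Put $\xi=\bar G-G$ and $x=\sigma^2d/E$. The measured sensitivity is $(1-qz^{-1})/(1+q\xi)$. By (13), $|q\xi|\le0.8$ with probability tending to one, and then

$$|1+q\xi|^{-2}=1-2q\operatorname{Re}\xi+q^2\big(|\xi|^2+2\operatorname{Re}\xi^2\big)+O(|\xi|^3).$$

The derivative of the remainder with respect to $q$ obeys the same bound.

For a fixed bounded function $w$, the integral $\int w\xi$ has root mean square $O(\sqrt{x/d})$. The integrals $\int w\xi^2$ and $\int w(|\xi|^2-x)$ are quadratic in $d$ independent Gaussian variables of variance $x/d$, with matrices of bounded norm. Their standard deviations are thus $O(x/\sqrt d)$. Their means are $O(x/\sqrt d)$, by (2) and Parseval's identity, and zero, respectively. Finally, $\mathbb E\int|\xi|^3=O(x^{3/2})$. All these terms are $o(x)$ in probability, so

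$$J(\bar G,K_q)=(1+q^2x)\,J(G,K_q)+o(x),$$

uniformly in $q$ and together with the derivative in $q$. The minimizer is $q=\frac12-\frac38x+o(x)$, and its excess cost is

$$\Big(\frac3{64}+o(1)\Big)\Big(\frac{\sigma^2d}{E}\Big)^2.$$

At $E=\sigma^2d\log d$, the usual criterion loses about $3/(64\log^2d)$. On the same data, criterion (4) loses $O(1/(d\log d))$.

## 7 Conclusions

For FIR plants with white Gaussian noise and experiments fixed in advance, the energy needed for fixed-structure $H_2$ design splits into two parts. The first, of order $d\log d$, ensures stability. The second, of order $p/\varepsilon^2$ for an excess cost $\varepsilon$, or $p/\varepsilon$ under quadratic growth, does not depend on the plant order. For a fixed plant and a compact structure with quadratic growth, the first part is asymptotically equal to $\sigma^2\|KS\|_2^2\,d\log d$. This separation is achieved by correlating two measured closed-loop responses. It cannot be achieved uniformly by substituting for the plant a model identified without regard to the objective. Adaptive experiments, unknown noise spectra and the efficient solution of (12) remain to be studied.
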